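# Dependency Forests and the Cost of Sparse Real Quantifier Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how sparsity affects quantifier elimination over the reals. A *pattern* consists of a quantifier prefix and a hypergraph that specifies which variables may share an atom. We associate two combinatorial parameters, $e$ and $\rho$, with each pattern. For every fixed pattern with free variables, and for $s$ above a constant, a set defined with $s$ polynomials of degree $d$ and its complement together have $\Theta((sd)^e)$ connected components in the worst case. For a fixed pattern of prefix-respecting treewidth $k$, and formulas of length $L$ built from a fixed number of local constraints, we eliminate quantifiers in time $L^{O_k(\rho)}$. Under the Exponential Time Hypothesis (ETH), an exponent $\Omega(\rho)$ is necessary for each pattern with no free variables and $\rho\ge2$. In particular, under ETH, satisfiability of polynomial systems on a class of primal graphs is decidable in polynomial time exactly when the class has bounded treedepth.

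**Keywords:** Quantifier Elimination · Semi-algebraic Sets · Treewidth · Parameterized Algorithms · Lower Bounds

## 1 Introduction

Quantifier elimination (QE) converts a first-order formula over the reals into an equivalent one without quantifiers. The classical procedures, Fourier–Motzkin elimination (FME) and cylindrical algebraic decomposition (CAD) [9], are doubly exponential. This is unavoidable when quantifiers alternate freely [6, 11, 22]. For $s$ polynomials of degree $d$ and quantifier blocks of sizes $n_1,\dots,n_\omega$, critical point methods decide a sentence with $s^{\prod(n_i+1)}d^{\prod O(n_i)}$ operations [2, 21]. These bounds ignore which variables occur together.

Wu, Zhu, Goharshady, An, Xia and Zhan [23] asked whether structured inputs admit better bounds. For one existential block of constant treewidth, they made FME and CAD singly exponential, with an exponent polynomial in the number $n$ of variables. However, the general algorithms already decide existential sentences with exponent $O(n)$. This leaves open what sparsity does to the problem itself: **Given the quantifier prefix and the sparsity structure, what is the worst-case cost of quantifier elimination?**

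We answer this question using *dependency forests*. These are forests of copies of the variables, in which each vertex and its children may occur in one atom. Let $e$ be the largest size of such a forest rooted at the free variables, and let $\rho$ be the largest size of a single tree.

**Contributions.** Below, a *constraint* is a quantifier-free formula on the variables of one hyperedge, $L$ is the input length, and *width* is treewidth restricted to elimination orders that respect the prefix.

- **The exact output exponent.** For every fixed pattern with free variables and all large $s$, the defined set and its complement together have $\Theta((sd)^e)$ components in the worst case (Theorems 2 and 4). There is no assumption on width, Boolean structure or general position.
- **An algorithm.** For a fixed pattern of width $k$ and Boolean combinations of a fixed number of constraints, QE takes time $O(L^{c_k\rho})$, where $c_k$ depends only on $k$. For conjunctions of any number of constraints with $\omega$ blocks, it takes time $L^{O_{k,\omega}(n)}$ (Theorem 3). The exponent of the general algorithms can be of order $n^\omega$ here.
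- **A matching bound for each pattern.** Under ETH there is an absolute $\gamma>0$ such that no pattern with $\rho\ge2$ and without free variables can be decided in time $O(L^{\gamma\rho})$ (Theorem 5). For existential conjunctions this gives a dichotomy whose boundary is bounded treedepth (Corollary 1).

The closest works are [23] and the chordal CAD orderings of Li et al. [18], which give upper bounds for particular procedures. Polynomial optimization is known to remain hard at small treewidth [5, 12]. Our results are real counterparts of the output bound of Atserias, Grohe and Marx [1] and of Marx's lower bound for finite-domain constraints [19].

Several ingredients have precedents. Copies of quantified variables appear in the fibred powers of Gabrielov, Vorobjov and Zell [14], and approximation at several scales appears in [13]. Lemma 6 is a nonlinear relative of the minimal-support redundancy tests for FME [15]. The lower bounds reuse variables in the spirit of [11, 22] and reduce through a $k$-SUM problem, as in [20].

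**Outline.** Section 2 defines patterns and their parameters. Section 3 gives the algorithm, and Section 4 proves the upper bounds. Section 5 constructs hard instances, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Patterns and Formulas

**Patterns.** A pattern $\pi$ consists of:

- a set $X_0$ of free variables;
- nonempty blocks $X_1,\dots,X_\omega$, $\omega\ge1$, with alternating quantifiers $Q_1,\dots,Q_\omega$;
- a hypergraph $\mathcal H$ on all the variables that contains the singletons and is closed under subsets.

Variables of $X_i$ have *level* $i$. We write $p=|X_0|$, $n_i=|X_i|$, $n=\sum_{i\ge0}n_i$ and $M=\prod_{i\ge1}(n_i+1)$. The *primal graph* joins two variables when they share a hyperedge.

**Instances.** An instance of $\pi$ is a formula $\Phi=Q_1X_1\cdots Q_\omega X_\omega.\,\theta$. Its *matrix* $\theta$ is a Boolean combination of sign tests on real polynomials, and the variables of each polynomial form a hyperedge. If $\Phi$ defines $S\subseteq\mathbb R^p$, then $b(\Phi)$ is the number of connected components of $S$ plus that of $\mathbb R^p\setminus S$. In algorithmic statements the coefficients are integers, and $L$ is the bit length with exponents written in unary.

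**Layered Formulas.** A *formula of level $i$* is a Boolean combination of atoms in the variables $X_{\le i}$ and, if $i<\omega$, of formulas $\exists X_{i+1}.\psi$ with $\psi$ of level $i+1$. All atoms must respect $\mathcal H$. A *layered formula* is a formula of level $0$. Every instance, and its negation, can be written in this form.

**Tools.** We use basic semi-algebraic geometry from [4], including transfer between real closed fields, and the following results.

- **(T1)** In a fixed number of variables, QE, dimension, CAD with defining formulas for the cells [9], and factorization over $\mathbb Q$ [17] are computable in deterministic polynomial time.
- **(T2)** The sign conditions on $j$ polynomials of degree at most $\delta$ in $\ell$ variables have $O(j\delta)^\ell$ connected components in total [3].
- **(T3)** Consider at most $\ell$ polynomials in $\mathbb Z[u,y]$, in at most $\ell$ variables, of degree at most $\delta\ge2$ and coefficient length at most $\tau$. If they have no common zero $y$ over $\overline{\mathbb Q(u)}$, their ideal contains a nonzero element of $\mathbb Z[u]$ of degree $\delta^{O(\ell)}$ and coefficient length $\tau\delta^{O(\ell)}$. This follows from the parametric arithmetic Nullstellensatz [10].
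- **(T4)** For locally Lipschitz $F$, the Clarke subdifferential $\partial F(x)$ is the convex hull of the limits of gradients at points tending to $x$. It is nonempty, has closed graph and contains every Fréchet supergradient. Also $\partial(-F)=-\partial F$, and the subdifferential of a finite minimum lies in the convex hull of those of its active terms. At a local maximum of $c\cdot x$ subject to $F\ge t$, some $\xi\in\partial F(x)$ is linearly dependent with $c$ [8].

### 2.2 Dependency Forests and Width

**Unfolding.** The unfolding $U$ of $\pi$ has a vertex $v^\sigma$ of level $i$ for each $v\in X_i$ and $\sigma\in\mathbb N^i$. Thus each free variable has exactly one copy. For $\sigma\in\mathbb N^\omega$, we let $v^\sigma$ denote the copy indexed by the appropriate prefix of $\sigma$. The hyperedges of $U$ are the sets $E^\sigma=\{v^\sigma:v\in E\}$ with $E\in\mathcal H$ and $\sigma\in\mathbb N^\omega$. Copies $g^\sigma$ of a polynomial $g$ are defined in the same way.

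**Definition 1 (Dependency Forest).** A dependency forest is a finite rooted forest on vertices of $U$ in which the *family* of each vertex, meaning the vertex together with its children, is a hyperedge. We let $e(\pi)$ be the largest number of vertices of a dependency forest with root set $X_0$. We let $\rho(\pi)$ be the largest number of vertices of a dependency tree with any root.

We name each edge of a forest by its child endpoint, so edges also have levels. An *$i$-cluster* is a component left after deleting all edges of level less than $i$. The $(\omega+1)$-clusters are single vertices.

**Lemma 1.** *Let $K$ be an $i$-cluster with $1\le i\le\omega$. Its vertices of level $i$ are copies of distinct variables, and its edges of level $i$ join its $(i+1)$-clusters into a tree. Consequently $e\le pM$ and $\rho\le(p+1)M$.*

*Proof.* Write the family of $u$ as $E_u^{\sigma_u}$. A child $u$ of $u'$ belongs to both families. If its level is at least $i$, then $\sigma_u$ and $\sigma_{u'}$ agree in the first $i$ places. This prefix is therefore constant on $K$, which proves the first claim. The second follows by contracting the edges of higher level. So $K$ contains at most $n_i+1$ clusters of the next level, and a $1$-cluster has at most $M$ vertices. A forest rooted at $X_0$ has $p$ such clusters, and a tree has at most $p+1$. ∎

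**Width.** Order the quantified variables so that $X_\omega$ comes first and $X_1$ last. Delete them from the primal graph in this order, each time making the remaining neighbours a clique. The *width* of the order is the largest number of remaining neighbours (cf. [7]). For one block and no free variables, the least possible width is the treewidth.

**Proposition 1.** *If $\pi$ has an order of width $k$, then $e,\rho\le(k+1)^\omega n$.*

*Proof.* Let $\mu(v)$ count the copies of $v$ in a dependency tree, or in a dependency forest rooted at $X_0$. For $v\in X_i$ with $i\ge1$, let $C$ be its component in the primal graph restricted to $X_{\ge i}$. Its outer neighbourhood $N(C)$ lies in $X_{<i}$. We have $|N(C)|\le k$, because all of $N(C)$ is adjacent to the last vertex of $C$ when that vertex is deleted.

From a copy of $v$, walk up to the first ancestor of level less than $i$. This ancestor is a copy of a member of $N(C)$. Two copies of $v$ that reach the same ancestor lie in one $i$-cluster, so they coincide by Lemma 1. In a tree, at most one copy has no such ancestor, for the same reason. In a forest rooted at $X_0$, every copy has one. Hence
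$$\mu(v)\le1+\sum_{u\in N(C)}\mu(u),\tag{1}$$
and the term $1$ can be dropped for forests rooted at $X_0$. Induction gives $\mu(v)\le(k+1)^i$. ∎

**Example 1.**

(a) For the complete hypergraph, give each vertex fresh copies of all variables of higher level as children. This shows $e=pM$. For $p=1$ it is the exponent of $s$ in the general bound of [2].

(b) For one block and a path with one free endpoint, $e=n$. This equals the value in (a), although the treewidth is one.

(c) For one block, no free variables and hyperedges of size at most two, $\rho$ is the number of vertices of a longest path. On a complete binary tree, $\rho=O(\log n)$.

(d) Let $X_i=\{x_i\}$ for $0\le i\le\omega$, and let any three consecutive variables form a hyperedge. Give each copy of $x_i$ fresh copies of $x_{i+1}$ and $x_{i+2}$ as children, when these exist. This attains the bound $\mu(x_i)\le\mu(x_{i-1})+\mu(x_{i-2})$ from (1), so $e=\mathrm{Fib}_{\omega+3}-1$.

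## 3 Exploiting Sparsity in Quantifier Elimination

Like the framework of [23], our algorithm eliminates one variable at a time from the constraints that contain it. After each step, we replace the result by a canonical description of the set it defines. This stops superfluous projection polynomials from accumulating.

### 3.1 Canonical Descriptions

**Lemma 2.** *For fixed $p$, a polynomial-time algorithm $\mathsf{Can}$ converts a quantifier-free formula in $p$ variables into an equivalent one that depends only on the defined set. Its output length is polynomial in the length of a shortest quantifier-free description of that set.*

*Proof.* We first associate with each set $B\subseteq\mathbb R^j$ of dimension less than $j$, defined over $\mathbb Q$, a canonical nonzero polynomial $q(B)$ vanishing on it. For $j=0$ the set is empty, and we take $q(B)=1$.

For $j\ge1$, let $q'$ be the product of the irreducible primitive integer polynomials $g$, normalized in sign, for which $B\cap\{g=0\}$ has dimension $j-1$. The nonzero polynomials in any description of $B$ have zero sets covering $B$. So each such $g$ divides one of them, and (T1) computes $q'$. The set $B\setminus\{q'=0\}$ has dimension less than $j-1$. Let $B'$ be its projection to the first $j-1$ coordinates, and put $q(B)=q'\,q(B')$.

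Now let $S$ be the input set and put $V_p=\mathbb R^p$. Given $V_j$ of dimension at most $j$, let $B_j$ be the boundary of $S\cap V_j$ relative to $V_j$. Then $\dim B_j<j$. Apply $q$ to each projection of $B_j$ onto $j$ coordinates, and let $V_{j-1}$ be the set of common zeros of these polynomials in $V_j$. Then $B_j\subseteq V_{j-1}$. Moreover $\dim V_{j-1}<j$, since none of its projections onto $j$ coordinates has interior.

Compute a CAD for all the polynomials obtained. Each cell is a point of $V_0$ or a connected subset of some $V_j\setminus V_{j-1}$. In the second case it avoids $B_j$. So every cell is contained in $S$ or disjoint from it, and we output the disjunction of the cells contained in $S$.

The procedure consists of a constant number of polynomial-time stages, and its output depends only on $S$. Running it on a shortest description gives the same output, which proves the length bound. ∎

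### 3.2 The Dynamic Programming Algorithm

The input is an instance whose matrix is a Boolean combination of $r$ constraints, together with an order of width $k$. The *scope* of an input constraint is its set of variables. For $i=\omega,\dots,1$, Algorithm 1 performs three steps.

**Step 1: Splitting.** If $Q_i=\forall$, negate the matrix. Put it in disjunctive normal form, treating constraints as propositional variables.

**Step 2: Elimination.** In each disjunct, process the variables $v\in X_i$ in order. Let $\psi_1,\dots,\psi_j$ be the conjuncts whose scopes contain $v$. If there are any, replace them by the *message*
$$\mathsf{Can}\big(\mathsf{QE}(\exists v.\ \psi_1\wedge\dots\wedge\psi_j)\big).$$
From now on the message is treated as a constraint. Its scope is the union of the old scopes with $v$ removed.

**Step 3: Recombination.** Take the disjunction of the results, and negate it if $Q_i=\forall$.

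**Theorem 1 (Correctness).** *Algorithm 1 outputs a quantifier-free equivalent of its input. Each call of $\mathsf{QE}$ involves at most $k+1$ variables.*

*Proof.* An existential quantifier distributes over disjunctions and commutes with conjuncts that do not contain its variable. Hence every step preserves equivalence. By induction, every scope is a clique of the current graph in the definition of width. A call therefore involves only $v$ and its remaining neighbours. ∎

## 4 Complexity Analysis

It remains to bound the complexity of the sets defined by the messages. We replace truth values by a Lipschitz function and show that the first-order behaviour of this function is controlled by dependency forests.

Fix a layered formula $\Phi$ with $p\ge1$ that uses at most $s$ polynomials of degree at most $d$, where $s,d\ge1$.

**Normalization.** The polynomial $h(v)=(3v-v^3)/2$ maps $[-1,1]$ homeomorphically onto itself, and $h([-2,2])=[-1,1]$. Substitute $h(v)/(1-h(v)^2)$ for each variable $v$. Multiply each polynomial by $(4-4h(v)^2)^d$ for each of its variables. Conjoin the guard $4-4h(v)^2>0$ wherever $v$ is quantified, and at the top level if $v$ is free. Let all variables range over $[-1,1]$.

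The new formula, still called $\Phi$, defines a set $S\subseteq(-1,1)^p$ homeomorphic to the original one. We write it using $\neg,\wedge,\exists$ and atoms $f>0$. There are at most $2(s+n)$ polynomials $f$. They respect $\mathcal H$, have degree at most $6nd$, and depend on each $v$ only through $h(v)$.

**From Formulas to Functions.** Put $M_i=\prod_{j>i}(n_j+1)$ and $m=(2p+1)M$. For a formula $\psi$ of level $i$ and an offset $a$, we define a function $F^a_\psi$ with parameters $\varepsilon_{a+1},\dots,\varepsilon_{a+M_i}$:
$$F^a_{f>0}=f-\varepsilon_{a+1},\qquad F^a_{\neg\psi}=-F^a_\psi,\qquad F^a_{\psi\wedge\chi}=\min(F^a_\psi,F^a_\chi),$$
$$F^a_{\exists X_i.\psi}=\max_{X_i\in[-1,1]^{n_i}}\ \min_{w=0,\dots,n_i}F_\psi^{\,a+wM_i}.$$
Finally, put $F=\min_{w=0,\dots,2p}F_\Phi^{\,wM}$. All these functions are semi-algebraic and locally Lipschitz, and they make sense over every real closed extension of $\mathbb R$.

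We first take the parameters to be infinitesimal. Let $R_0=\mathbb R$, let $R_j=R_{j-1}\langle\varepsilon_j\rangle$ be the field of algebraic Puiseux series, and put $R=R_m$. For a tuple $x$ over $R$ that is bounded by a real number, let $x_{(j)}$ be its limit over $R_j$, obtained by sending $\varepsilon_m,\dots,\varepsilon_{j+1}$ to zero in turn.

The real polynomials vanishing at $x_{(j)}$ form a prime ideal, and these ideals decrease with $j$. Thus the transcendence degree $\delta_j(x)$ of $x_{(j)}$ over $\mathbb R$ is nondecreasing, and it increases whenever the ideal changes. We call $x$ *steady on the window $[a,b]$* if $\delta_a(x)=\delta_b(x)$. In that case every real polynomial has the same sign at all $x_{(j)}$ with $a\le j\le b$. These points therefore satisfy the same formulas with real coefficients.

**Lemma 3.** *Let $\psi$ have level $i$, and let $x$ be a point of the cube $[-1,1]^{X_{\le i}}$ over $R$ that is steady on $[a,a+M_i]$. Then $F^a_\psi(x)>0$ if $\psi(x_{(a)})$ holds, and $F^a_\psi(x)<0$ otherwise.*

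*Proof.* We use structural induction. If $f(x_{(a)})>0$, then $f(x)-\varepsilon_{a+1}$ has a positive limit over $R_a$. Otherwise $f(x_{(a+1)})\le0$ by steadiness, so its limit over $R_{a+1}$ is negative. Negation and conjunction are immediate.

Consider $\exists X_i.\psi$. Its window $[a,b]$ consists of $n_i+1$ subwindows of length $M_i$.

Suppose the formula is false at $x_{(a)}$, and take any $y\in[-1,1]^{n_i}$ over $R$. On $[a,b]$, the number $\delta_j(x,y)$ stays between $\delta_a(x)$ and $\delta_a(x)+n_i$. Hence $(x,y)$ is steady on some subwindow $[a',a'+M_i]$. The formula is also false at $x_{(a')}$, so $\psi(x_{(a')},y_{(a')})$ fails. By induction, $F^{a'}_\psi(x,y)<0$. The maximum over $y$ is attained, so it is negative.

Suppose the formula is true at $x_{(a)}$. Choose a semi-algebraic witness function $\eta$ over $\mathbb R$, and split its domain into finitely many semi-algebraic pieces on which it is continuous. All $x_{(j)}$ with $a\le j\le b$ lie in the same piece. Put $y=\eta(x_{(b)})$. Continuity at $x_{(j)}$, transferred from $R_j$ to $R$, gives $y_{(j)}=\eta(x_{(j)})$. The points $(x_{(j)},y_{(j)})$ thus satisfy the same real formulas, including $\psi$. So $(x,y)$ is steady on $[a,b]$, and every term of the minimum is positive. ∎

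Real points are steady on every window. Hence a real point $x\in[-1,1]^p$ satisfies $F(x)>0$ if $x\in S$, and $F(x)<0$ otherwise.

**Lemma 4.** *There are positive real values of the parameters such that, for all small $t>0$, the set $\{x\in[-1,1]^p:F(x)\ge t\}$ has at least as many components as $S$.*

*Proof.* Let $C_1,\dots,C_N$ be the components of $S$, and choose real points $c_\nu\in C_\nu$. We first work over $R$, with the $2p+1$ windows $[wM,(w+1)M]$. A point of the cube fails to be steady on at most $p$ of them. If $x$ is steady on the window starting at $a$, then
$$\operatorname{dist}(x,C_\nu)<\varepsilon_{a+1}\iff x_{(a)}\in\overline{C_\nu}.$$
Indeed, if the right side holds, then $x_{(a+1)}\in\overline{C_\nu}$, and $|x-x_{(a+1)}|<\varepsilon_{a+1}$. If it fails, the distance has a positive limit over $R_a$.

Let $O_\nu$ be the open set of points that satisfy the left side for at least $p+1$ windows. Suppose $F(x)>0$. By Lemma 3, $x_{(a)}\in S$ for every steady window. If this point lies in $C_\nu$ for the last steady window, then for the earlier ones it lies in $\overline{C_\nu}\cap S=C_\nu$. Since $C_\nu$ avoids the closures of the other components, $x$ belongs to $O_\nu$ and to no other $O_{\nu'}$.

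Thus the sets $O_\nu$ partition $\{F>0\}$ within the cube, with $c_\nu\in O_\nu$ and $F(c_\nu)>0$. This is a first-order property of the parameters, so it also holds for some positive real values. Any positive $t<\min_\nu F(c_\nu)$ then works. ∎

**From Functions to Forests.** Now give the parameters arbitrary real values. Let $\mathcal G$ consist of the polynomials $\pm(f-\varepsilon_j)$, so that $|\mathcal G|\le4(s+n)m$. A *certificate* for $(x,t,\xi)$ consists of finitely many copies $g_j$ of members of $\mathcal G$, an assignment $z$ to their variables that extends $x$, and convex weights $\lambda_j$, such that
$$g_j(z)=t\ \text{ for all }j,\qquad\sum_j\lambda_j\nabla g_j(z)=(\xi,0).$$
Here $\xi$ occupies the coordinates $X_0$.

**Lemma 5.** *For all $x\in\mathbb R^p$ and $\xi\in\partial F(x)$, the triple $(x,F(x),\xi)$ has a certificate.*

*Proof.* We prove this for every function in the construction. At level $i$ we treat $X_{\le i}$ as free and index copies by $\mathbb N^{\omega-i}$. For fixed $x$ and $t$, the vectors $\xi$ that have certificates form a convex set. To combine two certificates, rename their first indices so that they share only free variables. With (T4), this handles atoms, negations and finite minima.

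Let $F'(x)=\max_yG(x,y)$. By convexity, it suffices to treat $\xi=\lim\nabla F'(x_\ell)$ with $x_\ell\to x$. Choose maximizers $y_\ell$, and pass to a subsequence converging to some $y$. Since $G$ depends on its variables only through $h$, we have $G\le F'$ whenever the second argument lies in $[-2,2]^{n_i}$. Equality holds at the interior point $(x_\ell,y_\ell)$. Therefore $(\nabla F'(x_\ell),0)$ is a Fréchet supergradient of $G$ there.

By (T4), $(\xi,0)\in\partial G(x,y)$, and by continuity $G(x,y)=F'(x)$. Take a certificate for $G$ and prepend one common index to all its copies. ∎

Call $t$ *regular* if no triple $(x,t,0)$ has a certificate. All but countably many $t$ are regular. Indeed, for a fixed list of copies, the certificates with $\xi=0$ form a semi-algebraic set. Along a smooth path in this set, $\dot t=\sum_j\lambda_j\nabla g_j\cdot\dot z=0$. So each of the countably many lists contributes finitely many values of $t$.

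A *small system* is a list of at most $e$ copies of members of $\mathcal G$ whose variables, together with $X_0$, number at most $e$.

**Lemma 6.** *Let $t$ be regular, $F(x)=t$ and $\xi\in\partial F(x)$. Then $\xi\ne0$. Moreover, there are a small system $g_1,\dots,g_q$ and an assignment $z$ extending $x$ such that all $g_j(z)=t$, the gradients $\nabla g_j(z)$ are independent, and $(\xi,0)$ lies in their span.*

*Proof.* Lemma 5 and regularity give $\xi\ne0$. From a certificate, keep a minimal list of copies whose gradients span $(\xi,0)$. These gradients are independent, and $(\xi,0)=\sum_j\mu_j\nabla g_j(z)$ with all $\mu_j\ne0$.

Choose a nonsingular $q\times q$ submatrix of the Jacobian. A nonzero term of its determinant assigns to each $g_j$ a distinct variable $u_j$ that occurs in it. Grow a forest from the roots $X_0$: on reaching $u_j$, make the unvisited variables of $g_j$ its children. This is a dependency forest, so its vertex set $W$ has size at most $e$.

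Let $J=\{j:u_j\notin W\}$. For $j\notin J$, all variables of $g_j$ lie in $W$, so its gradient vanishes on the columns indexed by $J$. The submatrix is therefore block triangular, and its $J\times J$ block is nonsingular. Since $(\xi,0)$ vanishes on these columns, $\mu_j=0$ for $j\in J$. Hence $J$ is empty. All the variables then lie in $W$, and $q\le|W|$. ∎

If the copies in a system are sorted lexicographically by index, the common prefix lengths of consecutive indices determine which variables coincide. Up to renaming, the number of small systems is therefore at most
$$e\big((\omega+1)|\mathcal G|\big)^e.\tag{2}$$

**Counting Components.** We now apply the critical point method to one small system at a time.

**Theorem 2.** *For a fixed pattern with $p\ge1$, every layered formula $\Phi$ with at most $s$ polynomials of degree at most $d$ satisfies $b(\Phi)=O_\pi((sd)^e)$.*

*Proof.* Since $\neg\Phi$ is also layered, it suffices to count the components of $S$. Choose parameters as in Lemma 4 and a small regular $t>0$. The set $A=\{x\in[-1,1]^p:F(x)\ge t\}$ is compact, and the guards keep it inside the open cube.

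Choose $c\ne0$ such that $c\cdot x$ has different maxima on different components of $A$. A generic $c$ works. Otherwise two of the support functions would agree on an open set, and their common gradient at a point of differentiability would lie in both components.

At a maximizer on a component we have $F(x)=t$. By (T4) and regularity, $c$ is a multiple of some $\xi\in\partial F(x)$. By Lemma 6, $x$ extends to a point of
$$Z=\Big\{z:\ \sum_j(g_j-t)^2+\operatorname{Gram}\big(\nabla g_1,\dots,\nabla g_q,(c,0)\big)=0,\ \ \operatorname{Gram}(\nabla g_1,\dots,\nabla g_q)>0\Big\}$$
for some small system, where $\operatorname{Gram}$ is the Gram determinant. Along a smooth path in $Z$, all $\nabla g_j\cdot\dot z$ vanish, and hence $c\cdot\dot x=0$. So $c\cdot x$ is constant on each component of $Z$. By (T2), $Z$ has $O(end)^e$ components. Multiplying by (2) bounds the number of distinct maxima by $O_\pi((sd)^e)$. ∎

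**Bounding Description Length.** For the algorithm we also need to control degrees and coefficients. Put $\Lambda=2nMsd$.

**Proposition 2.** *If the original layered formula has integer coefficients of length at most $\tau$, it has a quantifier-free equivalent of length $(\tau\Lambda^e)^{O_p(1)}$.*

*Proof.* We proceed in three steps.

*Step 1: a polynomial vanishing on the level sets.* For a small system with non-free variables $y$, consider the following equations in the unknowns $y,\mu,\nu$:
$$g_j=t\ \ (1\le j\le q),\qquad\sum_j\mu_j\nabla_yg_j=0,\qquad\sum_j\mu_j\nabla_xg_j\cdot\nu=1.$$
They have no solution over $\overline{\mathbb Q(x,\varepsilon,t)}$. Given a solution, we could apply the derivation $\sum_i\nu_i\,\partial/\partial x_i$ of this field to the equations $g_j=t$. Adding the results with weights $\mu_j$ would give $1=0$.

There are $O(e)$ equations in $O(e)$ variables, since at most $q$ of the $\varepsilon_j$ occur. By (T3), their ideal contains a nonzero polynomial in $\mathbb Z[x,\varepsilon,t]$. Let $P$ be the product of these polynomials over all small systems. By (2), $P$ has degree $\Lambda^{O(e)}$, and the logarithm of the $1$-norm of its coefficients is at most $\tau\Lambda^{O(e)}$.

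For real $\varepsilon$ and regular $t$, Lemma 6 gives
$$\forall x.\ F(x)=t\ \Rightarrow\ P(x,\varepsilon,t)=0.\tag{3}$$
The set of $t$ violating (3) is countable and semi-algebraic, hence finite. So for every $\varepsilon$, (3) holds for all sufficiently small $t>0$. By transfer, it holds over $R'=R\langle t\rangle\langle u_1\rangle\cdots\langle u_p\rangle$ for the infinitesimals $\varepsilon$ and $t$.

*Step 2: connected sign conditions.* Starting from $P$, and for $x_p,\dots,x_1$ in turn, close the current family under differentiation in that variable and apply Collins' projection. Let $\mathcal Q\subset\mathbb Z[x,\varepsilon,t]$ collect $P$ and all the polynomials produced. By delineability and Thom's lemma, every nonempty sign condition on $\mathcal Q$ is a semi-algebraically connected subset of $(R')^p$. Each round uses only derivatives, truncations and determinants of order at most twice the degree. So the size of $\mathcal Q$, its degrees and its logarithmic norms are all $(\tau\Lambda^e)^{O_p(1)}$.

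Let $x\in[-1,1]^p$ be real. Then $F(x)$ is a nonzero element of $R$, so by continuity $x\in S$ if and only if $F(x+u)>t$. Also $P(x+u,\varepsilon,t)\ne0$, because the infinitesimals are algebraically independent over $\mathbb R$. By (3), $F-t$ has constant sign on every connected set on which $P\ne0$. Thus the signs of the values $Q(x+u,\varepsilon,t)$, for $Q\in\mathcal Q$, determine whether $x\in S$.

*Step 3: removing the infinitesimals.* Expand $Q(x+u,\varepsilon,t)$ in monomials in the infinitesimals, listed by decreasing magnitude. Its sign at a real $x$ is that of the first nonvanishing coefficient, and the coefficients lie in $\mathbb Z[x]$. A coefficient in the linear span of its predecessors is never the first nonvanishing one. So at most $(\deg Q+1)^p$ coefficients matter.

Within the cube, $S$ is therefore a union of sign conditions on a family of integer polynomials of total length $(\tau\Lambda^e)^{O_p(1)}$. By (T2), only polynomially many sign conditions are nonempty. Undoing the normalization is a QE problem in $2p$ variables, which increases the length polynomially by (T1). ∎

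**Running Time.** It remains to apply Proposition 2 to each message.

**Theorem 3.** *For each $k$ there is a constant $c_k$ with the following property. Given an order of width $k$, Algorithm 1 runs in time*

1. *$f(\pi,r)\,L^{c_k\rho}$, for some function $f$, if the matrix is a Boolean combination of $r$ constraints;*
2. *$(LM)^{c_k\rho}$, and hence $L^{O_{k,\omega}(n)}$, if the matrix is a conjunction of constraints.*

*Proof.* Consider a message created in block $i$. Let $Z$ be its scope, and let $Y$ be the part of $X_i$ eliminated so far. If $Z$ is empty, the message is a truth value. Otherwise, expanding its definition and inserting vacuous quantifiers gives a layered formula in the input polynomials. Its pattern $\pi'$ has free variables $Z$, blocks $Y,X_{i+1},\dots,X_\omega$, and the hypergraph induced by $\mathcal H$.

In a dependency forest of $\pi'$ rooted at $Z$, each tree is a $1$-cluster. Its non-root vertices therefore share their first index. Replace that index by $i$ zeros, and give the root the all-zero index of its level. This produces a dependency tree of $\pi$. Hence $e(\pi')\le k\rho(\pi)$.

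By Proposition 2 and Lemma 2, every message has length $(LM)^{O_k(\rho)}$. By Theorem 1 and (T1), each elimination takes time polynomial in the length of its input. The total number of constraints created is bounded in terms of $\pi$ and $r$, which proves the first claim.

For a conjunction, an existential block produces one disjunct. A universal block produces one disjunct per constraint, each consisting of a single literal. In both cases the result is again a conjunction of at most $r\le L$ constraints. This gives the bound $(LM)^{O_k(\rho)}$. Finally, use $M\le(n+1)^\omega$ and Proposition 1. ∎

## 5 Hard Instances for Every Pattern

We now turn a dependency forest $T$ into a formula that adds up one number per vertex. Unless stated otherwise, constants in this section may depend on $\pi$.

**Sums over Clusters.** For $u\in T$, let $\ell_u$ be the linear form $u$ minus the sum of the children of $u$. If $u$ is a root of positive level, we omit the term $u$. For a cluster $K$, put $\ell_K=\sum_{u\in K}\ell_u$. Edges inside $K$ cancel. After dropping superscripts, the form $\ell_K$ of an $i$-cluster thus involves only $X_{<i}$.

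Let $K_1,\dots,K_q$ be the $(i+1)$-clusters in an $i$-cluster $K$. By Lemma 1, they are joined into a tree by distinct variables of $X_i$. Each of these variables occurs with opposite signs in the two forms that it joins. As $X_i$ varies, $(\ell_{K_1},\dots,\ell_{K_q})$ therefore ranges over all vectors with sum $\ell_K$. For any sets $B_j\subseteq\mathbb R$ we obtain
$$\ell_K\in B_1+\dots+B_q\iff\exists X_i.\ \bigwedge_j\ell_{K_j}\in B_j.\tag{4}$$

To pass through universal blocks, we need sumsets whose complements are short unions of sumsets.

**Simple Sets.** Order the vertices of a cluster and give them nonempty sets $A_u$ of at most $N$ integers. Put $\Delta_u=\sum_{v\le u}\operatorname{diam}A_v$. The family is *separated* if distinct elements of each $A_u$ differ by more than $\sum_{v<u}\operatorname{diam}A_v$. For such a family and a set $K$ of its indices, a set is *$K$-simple* if it has the form
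$$J+\sum_{v\in K,\ v>u}A_v.$$
Here $u\in K$ is the *pivot*, and $J$ is a union of $O(N)$ intervals with integer or infinite endpoints. We require $\operatorname{diam}J\le\Delta_u$ unless $u=\max K$.

Every integer translate of $\sum_{v\in K}A_v$ is $K$-simple. If $K$ is partitioned into parts $K_j$, then a $K$-simple set is a sum of $K_j$-simple sets, at most one of them unbounded. To see this, give $J$ to the part containing the pivot and each summand $A_v$ to the part containing $v$. A part that receives nothing gets $\{0\}$.

**Lemma 7.** *The complement of a $K$-simple set is a union of at most $|K|+1$ sets that are $K$-simple.*

*Proof.* This is clear if $J$ is empty or the pivot is $\max K$. Otherwise let $u_0<\dots<u_q$ be the pivot and the later members of $K$. Let $H_0$ be the closed convex hull of $J$, and let $H_j$ be the convex hull of $H_{j-1}+A_{u_j}$. Put
$$G_0=H_0\setminus J,\qquad G_j=H_j\setminus(H_{j-1}+A_{u_j}),\qquad E_j=A_{u_{j+1}}+\dots+A_{u_q}.$$
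We have $\operatorname{diam}H_j\le\Delta_{u_j}$. By separation, distinct elements of $E_j$ differ by more than $\Delta_{u_j}$. So the translates of $H_j$ by $E_j$ are disjoint. The successive differences in the chain
$$J+E_0\subseteq H_0+E_0\subseteq H_1+E_1\subseteq\dots\subseteq H_q\subseteq\mathbb R$$
are therefore the sets $G_j+E_j$ and $\mathbb R\setminus H_q$. These are simple, with pivots $u_j$ and $u_q$ respectively. ∎

**Lemma 8.** *Let $1\le i\le\omega+1$. Consider a disjunction of $O(1)$ conditions $\ell_K\in B$, where each $K$ is an $i$-cluster and each $B$ is $K$-simple for some separated family. Let the integer $\beta\ge1$ bound all the numbers in their descriptions. On $[-\beta,\beta]^{X_{<i}}$, the disjunction is equivalent to a formula*
$$\exists X_i\,\forall X_{i+1}\cdots.\ \theta,$$
*where $\theta$ is a Boolean combination of $O(1)$ constraints. Each constraint says that a linear form respecting $\mathcal H$ lies in a union of $O(N)$ intervals, whose finite endpoints are integers of magnitude $O(\beta)$.*

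*Proof.* We use downward induction. For $i=\omega+1$ the clusters are single vertices, and the conditions are already constraints of this kind.

For $i\le\omega$, rewrite the $a$-th condition by (4), using simple summands. At most one summand is unbounded, so the witness can be taken in a box of radius $\beta'=O(\beta)$. By Lemma 7, the negation of the conjunction in (4) is a disjunction covered by the induction hypothesis. On that box, the conjunction is thus equivalent to a formula $\forall X_{i+1}\exists X_{i+2}\cdots.\,\theta_a$.

Conjoin to $\theta_a$ the guards $|v|\le\beta'$ for $v\in X_i$. Fix $v_0\in X_i$, and substitute $v_0-3a\beta'$ for $v_0$ throughout the result. The guards for different $a$ are now mutually exclusive, and they contain no inner variables. Hence the disjunction over $a$ commutes with all the quantifiers. Translations do not change scopes, so the formula has the required form. ∎

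**Output Size.** Our first application matches Theorem 2.

**Theorem 4.** *Fix a pattern with $p\ge1$. For all $d\ge1$ and all $s\ge s_0(\pi)$, some instance $\Phi$ with at most $s$ polynomials of degree at most $d$ satisfies $b(\Phi)=\Omega_\pi((sd)^e)$.*

*Proof.* Take a dependency forest rooted at $X_0$ with vertices $1,\dots,e$. The sets $A_u=N^{u-1}\{0,\dots,N-1\}$ are separated. The $1$-clusters are the trees $T_x$ for $x\in X_0$, and $\ell_{T_x}=x$. The set
$$D=\prod_{x\in X_0}\ \sum_{u\in T_x}A_u$$
has $N^e$ points. By Lemmas 7 and 8, its complement in a large box is defined with prefix $\exists X_1\forall X_2\cdots$. This formula or its negation is an instance of $\pi$. The points of $D$ are isolated in the defined set or in its complement, so $b(\Phi)\ge N^e$.

For $d=1$ we have used $O(N)$ polynomials. For $d\ge2$, split each union of intervals into groups of at most $\lfloor d/2\rfloor$ intervals. A group is defined by $(g>0\vee g_1=0)\wedge g_2\ne0$, with three univariate polynomials of degree at most $d$. Here $g$ changes sign where the two sides of an endpoint differ in membership, while $g_1$ and $g_2$ vanish at the included and the excluded endpoints. Thus $O(1+N/d)$ polynomials suffice, and we can take $N=\Omega(sd)$. ∎

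By (T2), every quantifier-free equivalent of these instances with $s'$ polynomials of degree $d'$ has $s'd'=\Omega_\pi((sd)^{e/p})$.

**Decision Time.** By the sparsification lemma [16] and the textbook reduction from 3-SAT, ETH gives an absolute constant $\gamma_0>0$ such that Subset Sum with $q$ positive integers of $O(q)$ bits has no $O(2^{\gamma_0q})$-time algorithm.

**Theorem 5.** *Assume ETH. There is an absolute constant $\gamma>0$ such that, for every pattern with $p=0$ and $\rho\ge2$, its instances cannot be decided in time $O(L^{\gamma\rho})$. This holds even for linear atoms and matrices built from $O_\pi(1)$ constraints.*

*Proof.* Take a Subset Sum instance with $q$ numbers and target $a\ge0$. Let the integer $\beta$ exceed both $a$ and the sum of all the numbers. Put $m=\lceil\rho/3\rceil$ and $N=2^{\lceil q/m\rceil}$. Split the numbers evenly into $m$ groups. List the subset sums of group $j$, with repetitions, as $a_{j,0},\dots,a_{j,N-1}$. With $w_j=\beta(2N)^j$, define
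$$A_j=\{tw_j+a_{j,t}:0\le t<N\},\qquad A'_j=\{tw_j:0\le t<N\}.$$
Both families are separated: their gaps exceed $w_j-\beta$, the earlier diameters sum to less than $w_j/2+\beta$, and $w_j\ge4\beta$. Reducing modulo $\beta$ shows that the instance is solvable if and only if
$$\Big(\sum_jA_j\Big)\cap\Big(a+\sum_jA'_j\Big)\ne\emptyset.\tag{5}$$

Let $T$ be a dependency tree with $\rho$ vertices, and let $i$ be the least level of an edge. Then $T$ is one $i$-cluster with $\ell_T=0$, and it contains at least two $(i+1)$-clusters. We distinguish two cases. In both, unused vertices receive the set $\{0\}$.

*Some $(i+1)$-cluster $K$ has at least $m$ vertices.* Both sets in (5) are then $K$-simple, and $\ell_K$ takes every real value as $X_i$ varies. So (5) says that $\ell_K$ lies in both sets for some $X_i$.

*All $(i+1)$-clusters have fewer than $m$ vertices.* Collect clusters until their total size first reaches $m$. This total is at most $2m-2$, so at least $m$ vertices remain. Place the sets $A_j$ on the collected clusters and the sets $-A'_j$ on the others, and translate one set by $-a$. Let $B_K$ be the sum of the sets placed on $K$. By (4), condition (5) is equivalent to $\exists X_i.\bigwedge_K\ell_K\in B_K$.

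In either case, restrict $X_i$ to a box large enough to contain a witness if one exists. Apply Lemmas 7 and 8 at level $i+1$ to the negated conjunction. This expresses (5) with prefix $\exists X_i\forall X_{i+1}\cdots$. Negate the sentence if $Q_i=\forall$, and add the outer blocks vacuously.

The result is an instance of $\pi$ of length $O(q2^{q/m})$, and it can be constructed in time $2^{q/m}q^{O(1)}$. Take $\gamma=\min(\gamma_0,1)/4$. If $\gamma\rho\ge1$, an $O(L^{\gamma\rho})$ algorithm would solve Subset Sum in time $2^{3\gamma q}q^{O(1)}$, contradicting ETH. If $\gamma\rho<1$, the claim holds because deciding even a single constraint requires reading a constant fraction of the input in the worst case. ∎

A class of graphs has bounded treedepth if and only if the lengths of its paths are bounded.

**Corollary 1.** *Let $\mathcal C$ be any class of graphs. Consider satisfiability of conjunctions of constraints whose scopes are cliques of a given graph in $\mathcal C$. If $\mathcal C$ has bounded treedepth, this problem is in P. Otherwise it is not in P unless ETH fails, even if every constraint is a single polynomial equation.*

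*Proof.* Suppose all paths have at most $\lambda$ vertices. Then dependency trees have depth and branching less than $\lambda$, so $\rho\le\lambda^\lambda$. The postorder of a depth-first search has width less than $\lambda$. Theorem 3 now gives polynomial time.

Otherwise $\mathcal C$ contains arbitrarily long paths, and each path is a dependency tree. Apply the preceding construction to one such path with more than three vertices. With a single block, it gives a conjunction of conditions $\ell_u\in B_u$, where $|B_u|\le N$ and $\ell_u$ has at most two variables. Each condition is the equation $\prod_{a\in B_u}(\ell_u-a)=0$. Expanding these equations takes time $(qN)^{O(1)}$ with an absolute exponent. For a sufficiently long fixed path, a polynomial-time algorithm would contradict ETH. ∎

## 6 Conclusion

Dependency forests give the exact exponent of the worst-case component count for every sparsity structure and quantifier prefix with free variables. For sentences built from boundedly many constraints, they also give the exponent of the decision time, under ETH and up to a factor depending on the width. Bounded treewidth alone does not lower the output exponent for one block, as the path shows. For any fixed number of blocks, bounded width keeps that exponent linear in the number of variables.

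Two questions remain open. We have not determined the best dependence of $c_k$ on $k$. Also, our hard instances are nonconvex, so the exact exponent for conjunctions of linear inequalities, the setting of FME, is still to be found.
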